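# The Johnson-Lindenstrauss lemma for all prefixes at once

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that any sequence of points in Euclidean space can be embedded, with squared distances preserved up to a factor of $1\pm\epsilon$, so that the $j$-th point uses only the first $\exp(O(1/\sqrt\epsilon))\ln j$ coordinates. For small $\epsilon$ and large $j$ this is optimal up to the constant in the exponent. With a worse dependence on $\epsilon$, such an embedding of $n$ points can be found in randomized polynomial time and within the total dimension given by Dasgupta and Gupta.

## 1 Introduction

The lemma of Johnson and Lindenstrauss [9] places any $n$ Euclidean points in $O(\epsilon^{-2}\ln n)$ dimensions with relative error $\epsilon$ in the squared distances. Dasgupta and Gupta [6] gave the explicit bound $4(\epsilon^2/2-\epsilon^3/3)^{-1}\ln n$. The order of the best total dimension is now settled for $\epsilon<1/2$, by the lower bounds of Larsen and Nelson [10] and Alon and Klartag [1] and the upper bound of Jain [8].

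These results give every point the same number of coordinates. Yet the first $j$ points, taken alone, need only $O(\epsilon^{-2}\ln j)$, and one may ask for a single embedding which is economical on every prefix. Elkin, Filtser and Neiman [7] introduced this requirement under the name *prioritized dimension*. The closest earlier result we know of is due to Mahabadi, Makarychev, Makarychev and Razenshteyn [11]. For any fixed $a>0$, they give the $j$-th point $O(\log^{3+a}j)$ coordinates and distort its distances by $O(\log\log j)$. Terminal embeddings [11, 12] have error $\epsilon$, but they serve one prefix and do not control distances between points outside it.

Here we reduce the distortion to $1+\epsilon$ and the number of coordinates to $O_\epsilon(\log j)$. Our theorem contains the bound of [6]. We also show that the factor in front of $\log j$ cannot be polynomial in $1/\epsilon$: its true size is $\exp(\Theta(1/\sqrt\epsilon))$.

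The idea of building prioritized embeddings from extensions into extra coordinates comes from [11]. That paper also finds the error $1/\log^2(1/\delta)$ of our Lemma 2.3a for maps of the line. Treating extension problems through weighted sums of squared distances goes back at least to Ball [3]. We also borrow the IMS localization formula from spectral theory [5].

## 2 The prioritized Johnson-Lindenstrauss Lemma

The letters $C$ and $c$, with or without subscripts, denote positive absolute constants. Running times count operations on real numbers.

**Theorem 2.1** *Let $0<\gamma<\epsilon<1$ and $n\ge2$, and let $k$ be an integer with*

$$k\ \ge\ 8(\epsilon-\gamma)^{-2}\ln n. \tag{1}$$

*Any distinct points $v_1,\dots,v_n\in\mathbb R^d$ have images $f(v_1),\dots,f(v_n)\in\mathbb R^k$ such that, for all $i$ and $j$,*

$$(1-\epsilon)\|v_i-v_j\|^2\ \le\ \|f(v_i)-f(v_j)\|^2\ \le\ (1+\epsilon)\|v_i-v_j\|^2, \tag{2}$$

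*and $f(v_j)$ is zero beyond its first $\exp(C/\sqrt\gamma)\ln j$ coordinates. With $\exp(C/\gamma)$ in place of $\exp(C/\sqrt\gamma)$, such images can be computed in randomized polynomial time.*

Two choices of $\gamma$ are of interest.

- For $\gamma=\epsilon^2/3$ we have $(\epsilon-\gamma)^2\ge\epsilon^2-2\epsilon^3/3$, so every $k$ allowed in [6] satisfies (1).
- For $\gamma=\epsilon/2$, the $j$-th point uses $\exp(O(1/\sqrt\epsilon))\ln j$ coordinates. Each $f(v_j)$ then lies in a compact set independent of $n$, so a diagonal argument gives the same bound for infinite sequences in Hilbert space.

A rotation always confines $f(v_j)$ to the first $j-1$ coordinates as well. Thus the following lower bound, proved in Section 5, matches the second choice up to the values of the constants.

**Theorem 2.2** *For every $0<\epsilon\le1/2$ and $j\ge2$ there is a finite sequence of Euclidean points with the following property. If $f$ maps it into a Hilbert space and satisfies (2), then the affine span of $f(v_1),\dots,f(v_j)$ has dimension at least $c\min\{j,\ \exp(c/\sqrt\epsilon)\ln j\}$.*

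Say that a map $G$ is *$\delta$-close* to a map $F$ on a set $S$ if

$$\big|\,\|G(x)-G(y)\|^2-\|F(x)-F(y)\|^2\,\big|\ \le\ \delta\,\|F(x)-F(y)\|^2\qquad(x,y\in S).$$

If each $G_i$ is $\delta$-close to $F_i$, then the orthogonal sum $\bigoplus G_i$ is $\delta$-close to $\bigoplus F_i$, however many summands there are.

This observation determines our plan. Treating the prefixes one after another would let the errors accumulate. Instead we cut an embedding into orthogonal blocks and improve all the blocks at once. We repeat this in rounds whose errors form a geometric series.

We use random projection in the following form.

> $(*)$ Given $N\ge2$ points, $0<s<1$ and an integer $k\ge8s^{-2}\ln N$, one can find in randomized polynomial time a linear map into $\mathbb R^k$ which is $s$-close to the identity on these points.

This is a rescaling of the bound in [6]. Assume $k$ is below the ambient dimension. By Lemma 2.2 there, the squared length of a randomly projected vector falls below $\beta$ times its mean (for $\beta<1$), or above it (for $\beta>1$), with probability at most $\exp(-\frac k2(\beta-1-\ln\beta))$. Put $b=\frac1{2s}\ln\frac{1+s}{1-s}$. Then $b(1-s)<1<b(1+s)$, and both values $\beta=b(1\pm s)$ give

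$$\beta-1-\ln\beta=(b-1-\ln b)-\tfrac12\ln(1-s^2)\ \ge\ s^2/2.$$

Each tail is therefore at most $N^{-2}$. A suitably scaled projection succeeds with probability at least $1/N$, and we repeat until it does.

The next lemma extends a near-isometry from a subset to the whole set. It matters that the remainder $Q$ needs no more coordinates than $Z$ had.

**Lemma 2.3** *There is an absolute $\delta_0>0$ for which the following holds. Let $V$ be finite, $\emptyset\ne S\subseteq V$ and $Z:V\to\mathbb R^m$. Let $g:S\to\mathbb R^k$ be $\delta$-close to $Z$ on $S$, where $0<\delta\le\delta_0$.*

*2.3a. There is a map $(P,Q):V\to\mathbb R^k\oplus\mathbb R^m$ which equals $(g,0)$ on $S$ and is $O(1/\ln^2(1/\delta))$-close to $Z$ on $V$.*

*2.3b. With the weaker error $O(1/\ln(1/\delta))$, such a map can be computed in time polynomial in $|V|,m,k$ and $\ln(1/\delta)$.*

We postpone the proof to Section 4. Now let $V=\{v_1,\dots,v_n\}$. Call a map $F$ on $V$ *$R$-efficient* if the linear span of $F(v_1),\dots,F(v_j)$ has dimension at most $R\log_2j$ for every $j$. In particular, $F(v_1)=0$.

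**Lemma 2.4** *Let $R$ exceed a suitable absolute constant, and let $F$ be $R$-efficient. Then some $R^{4/5}$-efficient map is $O(1/\ln^2R)$-close to $F$. With error $O(1/\ln R)$, such a map can be found in randomized time polynomial in $R$ and the size of $F$.*

**Proof:** Put $K=R^{1/4}$. For $i\ge0$ let $V_i=\{v_j:\log_2j<K^i\}$, and let $H_i$ be the span of $F(V_i)$, so that $H_0=\{0\}$. Let $Z_i$ be the component of $F$ in $H_{i+1}\cap H_i^\perp$. Then $F=\bigoplus Z_i$, the sum being over those $i$ with $V_i\ne V$. The block $Z_i$ vanishes on $V_i$ and has dimension at most $K^{i+5}$.

Put $\delta=3/\sqrt K$. Since $\ln|V_{i+2}|\le K^{i+2}$, statement $(*)$ gives a linear image $g_i$ of $Z_i$, in $\lfloor K^{i+3}\rfloor$ dimensions, which is $\delta$-close to $Z_i$ on $V_{i+2}$. By linearity, $g_i$ vanishes on $V_i$. Lemma 2.3 with $S=V_{i+2}$ now replaces $Z_i$ by a pair $(P_i,Q_i)$ in which

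- $P_i$ has dimension at most $K^{i+3}$ and vanishes on $V_i$;
- $Q_i$ has dimension at most $K^{i+5}$ and vanishes on $V_{i+2}$.

The map $F'=\bigoplus(P_i,Q_i)$ is as close to $F$ as claimed, because $\ln(1/\delta)\ge(\ln R)/16$ for large $R$.

Clearly $F'(v_1)=0$. For $j\ge2$, choose $a\ge0$ with $K^a\le\log_2j<K^{a+1}$. The first $j$ points lie in $V_{a+1}$. On them, $P_i$ can be nonzero only for $i\le a$, and $Q_i$ only for $i\le a-2$. Their images therefore span a space of dimension at most

$$\sum_{i\le a}K^{i+3}+\sum_{i\le a-2}K^{i+5}\ \le\ 4K^{a+3}\ \le\ 4R^{3/4}\log_2j\ \le\ R^{4/5}\log_2j.\qquad\blacksquare$$

**Proof:** (Theorem 2.1)
Let $R=\exp(C_1/\sqrt\gamma)$ with $C_1$ large, and put $R_t=R^{(5/4)^t}$. Take the least $t\ge0$ with $R_t\ge n$. The isometry $v\mapsto v-v_1$ is $R_t$-efficient. Applying Lemma 2.4 with $R_t,R_{t-1},\dots,R_1$ yields an $R$-efficient map $F$. The errors of the rounds add up to

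$$O\Big(\sum_{i\ge1}\frac{(4/5)^{2i}}{\ln^2R}\Big)\ \le\ \gamma/8,$$

so $F$ is $(\gamma/4)$-close to the identity. In the Gram-Schmidt basis of $F(v_1),F(v_2),\dots$, the vector $F(v_j)$ uses only the first $R\log_2j$ coordinates.

It remains to fit the map into $\mathbb R^k$. Put

$$s=\epsilon-\gamma/2,\qquad k_1=\lceil8s^{-2}\ln n\rceil,\qquad k_0=k-k_1\ge0.$$

Keep the first $k_0$ coordinates of $F$, and map the rest linearly into $\mathbb R^{k_1}$ by $(*)$. The result $f$ is $s$-close to $F$. It satisfies (2), since $(1+s)(1+\gamma/4)\le1+\epsilon$ and $(1-s)(1-\gamma/4)\ge1-\epsilon$.

If $R\log_2j\le k_0$, the last step leaves the image of $v_j$ unchanged. Otherwise $j\ge2$ and $2R\log_2j\ge k_0+1$. By (1),

$$k_1<k\Big(\frac{\epsilon-\gamma}{s}\Big)^2+1\le k(1-\gamma/2)+1,$$

so $k_0+1>k\gamma/2$. Hence in this case $k<(4R/\gamma)\log_2j$. In both cases $f(v_j)$ is zero beyond its first $\exp(C/\sqrt\gamma)\ln j$ coordinates.

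For the algorithm, take $R=\exp(C_1/\gamma)$ and use the second half of Lemma 2.4. There are $O(\log\log(n+2))$ rounds, and each has $R_i<n^{5/4}$. ∎

## 3 An Application: Prioritized embeddings of finite metrics

Let $\rho$ be a metric on points $x_1,\dots,x_n$. Bartal, Filtser and Neiman [4] proved a prioritized form of Bourgain's theorem: there is a map $F$ into Euclidean space with

$$\frac{\rho(x_i,x_j)}{O(\ln(j+1))}\ \le\ \|F(x_i)-F(x_j)\|\ \le\ \rho(x_i,x_j)\qquad(j<i). \tag{3}$$

Apply Theorem 2.1 to $F(x_1),\dots,F(x_n)$ with $\epsilon=1/2$ and $\gamma=1/4$, and scale by $\sqrt{2/3}$. The new map still satisfies (3), and the image of $x_j$ uses only the first $O(\ln j)$ coordinates.

Thus every finite metric has a Euclidean embedding whose prioritized distortion and prioritized dimension are both logarithmic in $j$. The embedding in [7] that controls both quantities needs higher powers of $\log j$ for each.

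## 4 Proofs of the extension bounds

Points with the same value of $Z$ may be merged, since $g$ agrees on any two such points of $S$. So assume that $Z$ is injective and $|V|\ge2$. In both parts we first control one weighted average of the errors, and then pass from averages to individual pairs.

Let $Y$ be an injective map from $V$ into a Euclidean space. Orient each of the $M$ pairs $p=\{x,y\}$ in $V$, and write $\Delta_pF=F(x)-F(y)$ and $\ell_p=\|\Delta_pY\|^2$. A *test* is a probability vector $\lambda=(\lambda_p^+,\lambda_p^-)_p$ with $2M$ entries. It defines the bilinear forms

$$\Lambda(F,G)=\sum_p\frac{\lambda_p^++\lambda_p^-+1/M}{2\ell_p}\,\Delta_pF\cdot\Delta_pG,\qquad A(F,G)=\sum_p\frac{\lambda_p^+-\lambda_p^-}{2\ell_p}\,\Delta_pF\cdot\Delta_pG.$$

We abbreviate $\Lambda(F,F)$ to $\Lambda(F)$, and likewise for $A$. Then $\Lambda(Y)=1$ and $|A(F,G)|^2\le\Lambda(F)\Lambda(G)$.

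On maps which vanish on $S$, the form $\Lambda$ is an inner product. We denote it by $\langle\cdot,\cdot\rangle$ and its norm by $|\cdot|$. Define a self-adjoint operator $B$ on these maps by $\langle Bw,w'\rangle=A(w,w')$. It has norm at most $1$. It acts on each coordinate separately, so we use the same letter for every target dimension.

For a map $g$ on $S$, let $h_g$ be the extension to $V$ which minimizes $\Lambda$. It is $\Lambda$-orthogonal to every $w$ vanishing on $S$. Let $\eta_g$ be the map vanishing on $S$ with $\langle\eta_g,w\rangle=A(h_g,w)$ for all such $w$. Both $h_g$ and $\eta_g$ are linear in $g$, and $|\eta_g|^2\le\Lambda(h_g)$. Moreover

$$A(h_g+w)=A(h_g)+2\langle\eta_g,w\rangle+\langle w,Bw\rangle. \tag{4}$$

For the restriction of $Y$ to $S$ we write simply $h$ and $\eta$. We put $z=Y-h$, so that $\Lambda(h)+|z|^2=1$.

**Lemma 4.1** *Suppose $g$ is $\delta$-close to $Y$ on $S$, with $\delta\le1$. Then for every test and every integer $t\ge0$,*

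$$|A(h_g)-A(h)|\le24\,\delta^{c_0},\qquad|\langle\eta_g,B^t\eta_g\rangle-\langle\eta,B^t\eta\rangle|\le48\cdot2^t\delta^{c_0}.$$

**Proof:** For $-1<s<1$, let $\phi_g(s)$ be the minimum of $\Lambda+sA$ over all extensions of $g$. Define $\phi_Y$ in the same way from the restriction of $Y$. Using (4) and completing the square,

$$\phi_g(s)=\Lambda(h_g)+sA(h_g)-\sum_{t\ge0}(-s)^{t+2}\langle\eta_g,B^t\eta_g\rangle. \tag{5}$$

The form $\Lambda+sA$ is a sum of squared distances with positive weights. We can eliminate the points outside $S$ one at a time by the star-mesh identity

$$\min_u\sum_ia_i\|u-u_i\|^2=\frac{\sum_{i<j}a_ia_j\|u_i-u_j\|^2}{\sum_ia_i}.$$

So $\phi_g(s)$ is a combination of the numbers $\|g(x)-g(y)\|^2$, with nonnegative coefficients that do not depend on $g$. It follows that $D=\phi_g-\phi_Y$ satisfies $|D(s)|\le\delta\phi_Y(s)\le2\delta$ on $(-1,1)$. Taking $s=0$ also gives $\Lambda(h_g)\le2$.

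By (5), the Taylor coefficients of $D$ are at most $3$ in absolute value. Thus $|D|\le12$ on the complex disc $|s|\le3/4$. Apply the two-constants theorem [13] in each half of this disc. It gives $|D(s)|\le(2\delta)^{\omega}12^{1-\omega}$, where $\omega$ is the harmonic measure of the real diameter seen from $s$. For $|s|\le1/2$, this measure is at least an absolute constant $c_0>0$, and so $|D(s)|\le12\delta^{c_0}$.

By Cauchy's estimate, the coefficient of $s^i$ in $D$ is at most $12\cdot2^i\delta^{c_0}$ in absolute value. The lemma is the cases $i=1$ and $i=t+2$. ∎

**Proof of Lemma (2.3a):**

Take $Y=Z$, and write $h'=h_g$, $\eta'=\eta_g$ and $T=(c_0/8)\log_2(1/\delta)$. For each test we construct a map $(P,Q)$, equal to $(g,0)$ on $S$ and depending continuously on the test, such that

$$|A(P)+A(Q)-A(Z)|=O(T^{-2}). \tag{6}$$

Let $e_0,e_1,\dots$ be the standard basis of $\ell_2$. Define bounded operators on $\ell_2$ by

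$$We_t=4^{-t}B^t\eta,\qquad W'e_t=4^{-t}B^t\eta'.$$

For $i=0,1$, Lemma 4.1 bounds the $(t,t')$ entry of $W^*B^iW-W'^*B^iW'$ by $96\cdot2^{-t-t'}\delta^{c_0}$. Hence

$$\|W^*B^iW-W'^*B^iW'\|\le128\,\delta^{c_0}\qquad(i=0,1). \tag{7}$$

So vectors can be transferred from $W$ to $W'$ wherever $W$ is not too small. To isolate that part, let $\Sigma=(WW^*)^{1/2}$. Let $\theta(\sigma)$ equal $0$ for $\sigma\ge2^{-T}$, equal $\pi/2$ for $\sigma\le4^{-T}$, and be linear in $\log_2\sigma$ in between. Put $\chi_1=\cos\theta(\Sigma)$ and $\chi_2=\sin\theta(\Sigma)$. We claim that

$$\|B-\chi_1B\chi_1-\chi_2B\chi_2\|=O(T^{-2}). \tag{8}$$

Since $\chi_1^2+\chi_2^2=I$, the operator in (8) equals $\frac12\sum_{a=1}^2[\chi_a,[\chi_a,B]]$. This is the IMS formula. Next, $(W^*Bw)_t=4(W^*w)_{t+1}$, and therefore $|\Sigma Bw|\le4|\Sigma w|$. In particular $B$ preserves the kernel of $\Sigma$, and the commutators vanish on it.

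For $i\in\mathbb Z$, let $E_i$ be the spectral projection of $\Sigma$ for the interval $(2^{-i-1},2^{-i}]$. For $w$ in the range of $E_j$,

$$|E_iBw|\le2^{i+1}|\Sigma Bw|\le8\cdot2^{i-j}|w|.$$

As $B$ is self-adjoint, $\|E_iBE_j\|\le8\cdot2^{-|i-j|}$. On the sum of the ranges of $E_i$ and $E_j$, each $\chi_a$ is within $\frac{\pi}{2T}(|i-j|+1)$ of a scalar. Subtracting that scalar does not change the commutators, so

$$\|E_i[\chi_a,[\chi_a,B]]E_j\|\le\frac{8\pi^2}{T^2}\,(|i-j|+1)^2\,2^{-|i-j|}.$$

These bounds have row and column sums $O(T^{-2})$, and (8) follows by the Schur test.

Let $\kappa(\sigma)=\sigma^{-2}\cos\theta(\sigma)$, with $\kappa(0)=0$, and set $u=W^*\kappa(\Sigma)z$. Then $Wu=\chi_1z$ and $\|u\|=|\Sigma\kappa(\Sigma)z|\le4^T$. Define

$$P=h'+W'u,\qquad Q=\chi_2z.$$

These maps take values in $\mathbb R^k$ and $\mathbb R^m$, and on $S$ they equal $g$ and $0$. Expand $A(P)$ by (4), noting that $\eta'=W'e_0$. Lemma 4.1 and (7) let us remove the primes, which gives

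$$A(P)+A(Q)=A(h)+2\langle\eta,\chi_1z\rangle+\langle z,(\chi_1B\chi_1+\chi_2B\chi_2)z\rangle+O(16^T\delta^{c_0}).$$

Compare this with $A(Z)=A(h)+2\langle\eta,z\rangle+\langle z,Bz\rangle$. We have $16^T\delta^{c_0}=16^{-T}$, and

$$|(I-\chi_1)\eta|\le\|(I-\chi_1)W\|=\|(I-\chi_1)\Sigma\|\le2^{-T}.$$

Together with (8), this proves (6).

We check continuity. The weights in $\Lambda$ are bounded away from zero on the simplex of tests, so $B,h,h',\eta,\eta'$ and $z$ vary continuously. So do $WW^*$ and $W'W^*$, which are uniformly convergent series. Finally, $\kappa(\Sigma)$ and $\chi_2$ are fixed continuous functions of $WW^*$, and hence uniform limits of polynomials in it.

Now let $r(\lambda)\in\mathbb R^{2M}$ list the signed errors of the map built for the test $\lambda$:

$$r_p^\pm(\lambda)=\pm\Big(\frac{\|\Delta_pP\|^2+\|\Delta_pQ\|^2}{\ell_p}-1\Big).$$

By (6), $\lambda\cdot r(\lambda)=O(T^{-2})$ for every test. Send $\lambda$ to the point of the simplex nearest to $\lambda+r(\lambda)$. By Brouwer's theorem this map has a fixed point $\lambda$. There $(\lambda'-\lambda)\cdot r(\lambda)\le0$ for every test $\lambda'$. Letting $\lambda'$ run over the vertices of the simplex shows that every $r_p^\pm(\lambda)$ is at most $O(T^{-2})$, as required. ∎

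**Proof of Lemma (2.3b):**

On $S$, put $Y_\alpha=(\sin\alpha\cdot g,\ \cos\alpha\cdot Z)$. Each $Y_\alpha$ is $\delta$-close to $Z$, so any two of them are $3\delta$-close. We start from $Y=(0,Z)$ on $V$ and turn $\alpha$ from $0$ to $\pi/2$ in small steps. Let $T$ be the largest odd integer below $c_1\ln(1/\delta)$, where $c_1$ is small. By the choice of $\delta_0$, we may assume $T$ is large.

Suppose the current map $Y$ is injective and equals $Y_\alpha$ on $S$. We will compute an extension $J$ of $Y_{\alpha+\pi/2}$ to $V$ such that

$$|\Delta_pJ\cdot\Delta_pY|+T^{-5}\|\Delta_pJ\|^2\le25\,\ell_p/T\qquad\text{for every }p. \tag{9}$$

First fix a test, and let $h',\eta'$ belong to $Y_{\alpha+\pi/2}$. On $S$ we have $Y_{\alpha\pm\pi/4}=(Y_\alpha\pm Y_{\alpha+\pi/2})/\sqrt2$. Applying Lemma 4.1 to these two maps and subtracting gives

$$|A(h,h')|\le24(3\delta)^{c_0},\qquad|\langle\eta,B^t\eta'\rangle|\le48\cdot2^t(3\delta)^{c_0}.$$

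Consider the polynomials

$$q(x)=\frac{\sin(T\arcsin x)}{Tx},\qquad\psi(x)=\frac{1-q(x)}x.$$

On $[-1,1]$ we have $|q|\le1$ and $|xq(x)|\le1/T$, while Markov's inequality for $q'$ gives $|\psi|\le T^2$. The numerator of $q$ is a Chebyshev polynomial up to sign, so the absolute values of the coefficients of $q^2$ and $\psi$ sum to $\exp(O(T))$. For small $c_1$ and $\delta_0$, the two bounds above and Lemma 4.1 therefore give

$$|A(h,h')|\le T^{-2},\qquad|\langle\eta,\psi(B)\eta'\rangle|\le T^{-2},\qquad|q(B)\eta'|\le|q(B)\eta|+1/T.$$

Put $\xi=\eta+Bz$. Then $|q(B)\eta|\le|\xi|+1/T$. Take

$$J=h'-\psi(B)\eta'-\xi/|\xi|,$$

omitting the last term if $\xi=0$. Since $I=q(B)+B\psi(B)$,

$$\begin{aligned}A(J,Y)&=A(h',h)+\langle\eta',z\rangle-\langle\psi(B)\eta',\xi\rangle-|\xi|\\&=A(h',h)+\langle q(B)\eta',z\rangle-\langle\psi(B)\eta',\eta\rangle-|\xi|\ \le\ 4/T.\end{aligned}$$

Also $\Lambda(J)\le2+(\sqrt2\,T^2+1)^2\le8T^4$.

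Now consider the $2M$ convex functions $(\pm\Delta_pJ\cdot\Delta_pY+T^{-5}\|\Delta_pJ\|^2)/\ell_p$ of $J$. At the map just constructed, their $\lambda$-average is at most $2A(J,Y)+2T^{-5}\Lambda(J)\le24/T$. Each has absolute value $O(MT^4)$ there, because $\|\Delta_pJ\|^2/\ell_p\le2M\Lambda(J)$.

We have thus built an oracle of polynomial width, using only linear algebra. With an oracle of width $\rho$, the multiplicative weights method [2] makes $O(\rho^2T^2\ln(2M))$ calls, and at the average of the answers every function is within $1/T$ of the oracle's bound or below it. That average still extends $Y_{\alpha+\pi/2}$, and it satisfies (9).

Put $\tau=\pi/(2T^5)$, and replace $Y$ by $\cos\tau\cdot Y+\sin\tau\cdot J$. The new map equals $Y_{\alpha+\tau}$ on $S$. By (9), each squared distance changes by at most

$$\tau^2\ell_p+2\tau|\Delta_pJ\cdot\Delta_pY|+\tau^2\|\Delta_pJ\|^2=O(T^{-6})\,\ell_p,$$

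so the map stays injective. After $T^5$ steps it equals $(g,0)$ on $S$ and is $O(1/T)$-close to $Z$. ∎

## 5 Proof of the lower bound

**Proof of Theorem (2.2):**

We choose later points whose images must stay near the span of the early images, and then count them. As in the lower bound for the line in [11], a near-isometry can bend by only $O(\sqrt\epsilon)$ at each step of a chain.

We may assume $j\ge33$, since the dimension is always at least $1$. Let $N=\lfloor(j-1)/2\rfloor$. For $2^t\le N$, let $U_t$ be the set of vectors in $\mathbb R^N$ with exactly $2^t$ nonzero coordinates, each equal to $\pm2^{-t/2}$. The sequence lists $0$, then $U_0$, then the other sets $U_t$.

Translate $f$ so that $f(0)=0$. Let $H$ be the span of $f(U_0)$, let $r\ge1$ be its dimension, and let $\Pi$ be the projection onto $H^\perp$. It suffices to bound $r$ from below.

By (2) and polarization, $f$ changes the inner product of any two of our unit vectors by at most $3\epsilon$. Let $x,y\in U_t$ have disjoint supports, let $\sigma=\pm1$, and put $w=(x+\sigma y)/\sqrt2\in U_{t+1}$. Expanding the square gives

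$$\Big\|f(w)-\frac{f(x)+\sigma f(y)}{\sqrt2}\Big\|^2\le3\epsilon(1+\sqrt2)^2\le25\epsilon.$$

Choose the pair $(x,y)$ and the sign $\sigma$ uniformly and independently. Then each of $x,y,w$ is uniform in its own set. Let $a_t^2$ be the mean of $\|\Pi f\|^2$ over $U_t$. The random sign removes the cross term, so $\Pi(f(x)+\sigma f(y))/\sqrt2$ has mean square $a_t^2$. Hence $a_{t+1}\le a_t+5\sqrt\epsilon$. Since $a_0=0$, we get $a_t\le5t\sqrt\epsilon$.

Take the largest integer $t\ge0$ with $t\le1/(100\sqrt\epsilon)$ and $m=2^t\le N/16$. Then $a_t\le1/20$, so at least three quarters of $U_t$ is mapped within $0.1$ of $H$.

The ball of radius $2$ in $H$ is covered by $41^r$ balls of radius $0.1$. Assign each of these points to a ball containing the projection of its image onto $H$. By Cauchy-Schwarz, two independent uniform points $x,y\in U_t$ are assigned to the same ball with probability at least $\frac9{16}41^{-r}\ge41^{-2r}$.

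In that event $\|f(x)-f(y)\|\le0.4$, and so $\|x-y\|^2\le0.32$. The supports of $x$ and $y$ then share at least $m/2$ coordinates, which has probability at most $2^m(m/N)^{m/2}$. Comparing the two probabilities,

$$r\ \ge\ \frac{m\ln(N/4m)}{4\ln41}.$$

If $m>N/32$, this is $\Omega(j)$. Otherwise the choice of $t$ gives $m\ge2^{1/(100\sqrt\epsilon)-1}$. Since $\ln(N/4m)\ge1$, we also have

$$\ln N\le(1+\ln4m)\ln(N/4m)\le3\sqrt m\,\ln(N/4m).$$

So in this case $r=\Omega(\sqrt m\,\ln N)$, which is at least $c\exp(c/\sqrt\epsilon)\ln j$. ∎

## References

[1] ALON, N. and KLARTAG, B. Optimal compression of approximate inner products and dimension reduction. *Proc. 58th Symposium on Foundations of Computer Science*, 2017, pp. 639–650.

[2] ARORA, S., HAZAN, E. and KALE, S. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing* **8**, 2012, pp. 121–164.

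[3] BALL, K. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.* **2**, 1992, pp. 137–172.

[4] BARTAL, Y., FILTSER, A. and NEIMAN, O. On notions of distortion and an almost minimum spanning tree with constant average distortion. *J. Comput. System Sci.* **105**, 2019, pp. 116–129.

[5] CYCON, H., FROESE, R., KIRSCH, W. and SIMON, B. *Schrödinger Operators*. Springer, 1987.

[6] DASGUPTA, S. and GUPTA, A. An elementary proof of the Johnson-Lindenstrauss Lemma. Technical Report TR-99-006, International Computer Science Institute, 1999.

[7] ELKIN, M., FILTSER, A. and NEIMAN, O. Prioritized metric structures and embedding. *SIAM J. Comput.* **47**(3), 2018, pp. 829–858.

[8] JAIN, V. The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782, 2026.

[9] JOHNSON, W. and LINDENSTRAUSS, J. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* **26**, 1984, pp. 189–206.

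[10] LARSEN, K. G. and NELSON, J. Optimality of the Johnson-Lindenstrauss lemma. *Proc. 58th Symposium on Foundations of Computer Science*, 2017, pp. 633–638.

[11] MAHABADI, S., MAKARYCHEV, K., MAKARYCHEV, Y. and RAZENSHTEYN, I. Nonlinear dimension reduction via outer bi-Lipschitz extensions. *Proc. 50th Symposium on Theory of Computing*, 2018, pp. 1088–1101.

[12] NARAYANAN, S. and NELSON, J. Optimal terminal dimensionality reduction in Euclidean space. *Proc. 51st Symposium on Theory of Computing*, 2019, pp. 1064–1069.

[13] RANSFORD, T. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
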